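# A simpler proof of provability induction for r-traders

Claude

*Autonomous unpublished manuscript*

Jakobsen [6] showed that a market that r-traders cannot exploit learns to put high prices on most of the theorems drawn by a polynomial time sampler. This note gives a short and complete proof, under the usual assumptions of Garrabrant et al. [3] that the theory is consistent and the deductive process is complete for it. Jakobsen's trader stops buying when its worst-case worth is too low, and the main work is to show that this happens only finitely often. The trader used here never looks at its worth. It divides the days into blocks and buys only at record low prices within each block, so its loss and its gain can each be read off from a telescoping sum.

## 1 r-traders

We recall what is needed from [3]. Fix a consistent theory $\Gamma$ and a $\Gamma$-complete deductive process $\overline D$. This is a computable nested sequence of finite sets of sentences whose union has the theorems of $\Gamma$ as its propositional consequences. A *world* is a truth assignment that respects the Boolean connectives, and it is *plausible on day $n$* if it satisfies $D_n$. Since $\Gamma$ is consistent, some world $\mathbb W^*$ satisfies every theorem, and it is plausible on every day. Call a sentence *settled by day $n$* if it holds in all worlds plausible on that day. This can be decided by truth tables, and by compactness every theorem is settled from some day on.

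A market $\overline{\mathbb P}$ gives each sentence $\phi$ a price $\mathbb P_n(\phi)\in[0,1]$ on day $n$. Buying $a$ shares of $\phi$ on that day adds $a(\mathbb W(\phi)-\mathbb P_n(\phi))$ to a trader's worth in the world $\mathbb W$. So a purchased share loses at most 1, and once its sentence is settled it loses nothing in any plausible world. The trader's *plausible assessments* on day $n$ are its worths, after that day's trade, in the worlds plausible on that day. It *exploits* the market if its plausible assessments over all days are bounded below but not above.

The quantities traded must be *expressible*. For us it is enough that formulas built from rationals and from current and past prices, using $+$, $\times$ and $\max$, are expressible. A *Garrabrant trader* writes down its day $n$ strategy in time polynomial in $n$.

**Theorem 1** ([3], first half of Theorem 4.2.1). *If no Garrabrant trader exploits $\overline{\mathbb P}$, and $\phi_n$ is a theorem computable in time polynomial in $n$, then $\mathbb P_n(\phi_n)\to1$.*

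We will not use this theorem. It will come out as a special case of the proof below.

Jakobsen's extension uses *r-traders*. An r-trader computes a strategy $T_{n,r}$ from $(n,r)$ in time polynomial in $n$, and on day $n$ it plays the sum of the $T_{n,r}$ over $r\in\{0,1\}^{\le n}$. In [6] these strategies may also depend on the trader's holdings and on the infimum and supremum of its plausible assessments. Call an r-trader *plain* if its strategies depend on prices alone.

**Definition 1** ([6]). A sequence $\overline\Phi$ of random variables is *efficiently samplable* if there is a polynomial time algorithm $A$ such that $\Phi_n$ has the distribution of $A(r)$ for uniform $r\in\{0,1\}^n$.

**Theorem 2** ([6], Theorem 2). *Suppose that no r-trader exploits $\overline{\mathbb P}$, or just that no plain r-trader does. Let $\overline\Phi$ be efficiently samplable and supported on theorems. Then for every $\epsilon>0$ and all sufficiently large $n$,*

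$$\Pr[\mathbb P_n(\Phi_n)\ge1-\epsilon]\ge1-\epsilon .$$

The idea is to offer to buy one share in each block of days, with the bids spread evenly over the prices in $[0,1]$. If the price ever drops to $1-x$, the bids above it are filled and earn at least $x^2/2$. An r-trader cannot recompute its whole history, but it can run $A$ on the prefixes of $r$, and this is all the memory that the strategy needs.

*Proof.* **The blocks.** Fix a Turing machine that, on input $t$, searches for a day $m>t$ by which all the theorems $A(r)$ with $1\le|r|\le t$ are settled, and writes $m$ in unary. Let $\tau(t)\ge m$ be its running time. Put

$$t_1=1,\qquad t_{k+1}=\tau(t_k),\qquad I_k=\{t_k,\dots,t_{k+1}-1\}.$$

Then everything that $A$ can produce up to day $t_k$ is settled by day $t_{k+1}$. The first day of the block containing $n$ can be found in time polynomial in $n$: iterate $\tau$, and abandon the first run that takes more than $n$ steps.

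**The trader.** Let $\rho$ be an infinite sequence of uniform random bits, and let

$$X_n=1-\mathbb P_n(A(\rho_1\cdots\rho_n)).$$

For $n\in I_k$, define the records

$$M_n=\max(0,X_{t_k},\dots,X_n),\qquad M_n^-=\max(0,X_{t_k},\dots,X_{n-1}).$$

Thus $M_n^-=0$ on the first day of a block, and $M_n^-=M_{n-1}$ on the other days. Given the first $n$ bits of $\rho$, both records are expressible in the prices, by formulas that can be written down in polynomial time. On input $(n,r)$ with $|r|=n$, the trader takes these bits to be $r$ and buys

$$2^{-n}(M_n-M_n^-)\quad\text{shares of }A(r).$$

On other inputs it does nothing. This is a plain r-trader, and summing its trades over $r$ amounts to taking an expectation over $\rho$.

**The loss.** The number of shares bought during block $I_k$ is

$$\sum_{n\in I_k}\mathbb E[M_n-M_n^-]=\mathbb E\Big[\max_{n\in I_k}X_n\Big]\le1 .$$

On any day, only shares from the current block and the previous one can be unsettled. So all plausible assessments are at least $-2$.

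**The gain.** If $M_n>M_n^-$, then $X_n=M_n\ge\frac12(M_n+M_n^-)$. Hence the gain in $\mathbb W^*$ from block $I_k$ is

$$\sum_{n\in I_k}\mathbb E\big[(M_n-M_n^-)X_n\big]\ \ge\ \frac12\sum_{n\in I_k}\mathbb E\big[M_n^2-(M_n^-)^2\big]\ =\ \frac12\,\mathbb E\Big[\max_{n\in I_k}X_n^2\Big].$$

The trader does not exploit the market, so its worth in $\mathbb W^*$ is bounded above, and

$$\sum_k\mathbb E\Big[\max_{n\in I_k}X_n^2\Big]<\infty. \tag{1}$$

In particular $\mathbb E[X_n^2]\to0$, so $\Pr[\mathbb P_n(\Phi_n)<1-\epsilon]\le\mathbb E[X_n^2]/\epsilon^2\to0$. □

The sum inside the expectations in (1) is almost surely finite, so we also get $\mathbb P_n(A(\rho_1\cdots\rho_n))\to1$ for almost every $\rho$. If $A(r)=\phi_{|r|}$, then all $2^n$ trades on day $n$ are identical and add up to the trade of a Garrabrant trader. This proves Theorem 1, which [3] deduces from more general results on pseudorandom frequencies and affine combinations.

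The closest earlier argument is the proof sketch in [6]. Its trader buys when the price is below $1-\epsilon$ and its worst assessment is at least $-1$. A case distinction and an argument by contradiction show that the second test eventually always passes. Both tests are discontinuous, so they must then be approximated by expressible strategies, a step that the sketch omits. The trader above has neither test, so none of these steps arise, and the same trader works for every $\epsilon$. What it needs instead is the choice of blocks.

The ingredients have earlier sources. The plan of buying a cheap theorem, waiting for its proof and repeating is the informal argument for Theorem 1 in [4]. Trading only at record prices comes from the one-way trading algorithms of El-Yaniv, Fiat, Karp and Turpin [2], and Dawid et al. [1] use a similar mixture over thresholds in game-theoretic probability. Defining blocks by running times is a standard device from delayed diagonalization [5], and is close to the deferral functions of [3]. The contribution here is to combine these ideas along the prefixes of $r$, so that the trader needs no information about its own worth.

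## 2 Restricted r-traders

Jakobsen also proves a companion theorem for *restricted r-traders*. These compute, from $(n,\phi)$ and in polynomial time, a strategy that trades only in $\phi$. On day $n$ the strategies for all $\phi$ with $|\phi|\le n$ are added up.

There are no prefixes to follow here, so we do use the access to plausible assessments that [6] allows. Let $L_n$ be the trader's least plausible assessment on day $n$, with $L_0=0$. The strategies on day $n$ may depend expressibly on $L_{n-1}$. The proof below keeps the outline of Jakobsen's, but replaces his cutoff by a stake proportional to the available budget, an idea from Section 6.4 of [3]. This again removes the case distinction and the approximation step.

**Definition 2** ([6]). A sequence $\overline\Phi$ of random sentences is *efficiently computable* if $|\Phi_n|\le n$ and the probabilities $\Pr[\Phi_n=\phi]$ are rationals computable from $(n,\phi)$ in polynomial time.

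**Theorem 3** ([6], Theorem 3, in summable form). *Suppose that no restricted r-trader exploits $\overline{\mathbb P}$. Let $\overline\Phi$ be efficiently computable and supported on theorems. Then for every $\epsilon>0$,*

$$\sum_n\Pr[\mathbb P_n(\Phi_n)<1-\epsilon]<\infty. \tag{2}$$

*In particular, the conclusion of Theorem 2 holds.*

*Proof.* Fix a rational $q\in(0,1)$ with $q>1-\epsilon$, and put

$$c_n=1+L_{n-1},\qquad d_n=\mathbb E\big[\max(q-\mathbb P_n(\Phi_n),0)\big]\le1 .$$

On input $(n,\phi)$ the trader buys $c_n\Pr[\Phi_n=\phi]\max(q-\mathbb P_n(\phi),0)$ shares of $\phi$. This makes $c_nd_n$ shares in total on day $n$. The set of plausible worlds only shrinks, so $c_n\ge0$ implies $c_{n+1}\ge c_n-c_nd_n\ge0$. By induction, all plausible assessments are at least $-1$.

Each share gains at least $1-q$ in $\mathbb W^*$, and the trader does not exploit the market, so $\sum c_nd_n<\infty$. Choose $N$ with $\sum_{n>N}c_nd_n\le\frac12$. The finitely many theorems bought up to day $N$ are eventually settled, and after that $c_n\ge\frac12$. Therefore $\sum d_n<\infty$. Now (2) follows from $\Pr[\mathbb P_n(\Phi_n)<1-\epsilon]\le d_n/(q-1+\epsilon)$. □

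The same argument applies to efficiently samplable sequences of theorems when no r-trader, plain or not, exploits the market. On input $(n,r)$ with $|r|=n$, buy $2^{-n}c_n\max(q-\mathbb P_n(A(r)),0)$ shares of $A(r)$. This gives (2) in that setting too, a bound that the sketch in [6] obtains on its way to Theorem 2.

## 3 Open problems

Theorem 2 needs only traders that look at prices. Is the same true of the last assertion of Theorem 3? The proof in Section 1 links the sentences of different days through a common string of random bits. An algorithm for the probabilities $\Pr[\Phi_n=\phi]$ gives no evident way to make such a link, and I do not know whether a restricted r-trader can manage without one.
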